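\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,amsfonts,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\I}{\mathbf{I}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bm}[1]{\begin{bmatrix}#1\end{bmatrix}}

\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{problem}{\textbf{Problem}}

\begin{document}

\title{\LARGE\textbf{How Many Iterations Does Hierarchical Dissipativity Analysis Need? Tight Worst-Case Bounds for Nonlinear Networks}}
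\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical dissipativity analysis, subsystems report supply rates to a higher level, which combines them into a guarantee for the network. Some methods use a single report, while others iterate between the levels. We determine how many rounds of this exchange are needed in the worst case. Consider nonlinear subsystems with $n$ scalar inputs and outputs in total, coupled by a matrix of norm at most one, and suppose that some choice of quadratic supply rates certifies an $L_2$ gain $\gamma\geq1$. We first give a protocol that certifies the gain $(1+\delta)\gamma$, for any $\delta\in(0,1]$, in $O(\delta^{-2}\gamma^2\log n)$ rounds, with one supply rate per subsystem per round. We then prove that $\Omega(\gamma^2\log n)$ rounds are necessary for every protocol with $B$-bit messages, provided that $n$ is large, $\gamma\geq36$ and $\gamma^6\ln B\leq n^{0.9}$. The messages may have any content, and randomization and unlimited computation are allowed. The hard networks consist of two Susceptible-Infected-Susceptible (SIS) groups with smooth state-dependent recovery rates. With fewer rounds, a certifiable network cannot even be distinguished from one that has an endemic equilibrium. Hence, in this range and for $B\geq n^3$, certification within a factor of two takes $\Theta(\gamma^2\log n)$ rounds. In the same range, stable linear time-invariant subsystems of unrestricted order already require $\Omega(\gamma\log n)$ rounds.
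\end{abstract}

\noindent
\textbf{Index Terms}---\textbf{Dissipativity, Hierarchical Analysis, Spreading Networks, Communication Complexity.}

\section{Introduction}

Dissipativity theory allows a large network to be analyzed without collecting its model in one place \cite{Willems,MoylanHill,Arcak}. Each subsystem establishes a supply rate from its own dynamics, and a single Linear Matrix Inequality (LMI) turns these supply rates into a stability or performance guarantee. This division of work suits epidemic spreading networks, where regional authorities hold the local models and a higher authority oversees the contacts between regions \cite{SheHale,Source}. Its main difficulty is that a subsystem has many valid supply rates, and which of them is useful depends on the other subsystems.

One response to this difficulty is to iterate. The work in \cite{Topcu} searches over scaled gain bounds by dual decomposition. The work in \cite{Meissen} searches over all quadratic supply rates by the alternating direction method of multipliers (ADMM); see \cite{Jang} for a recent distributed method. In \cite{Meissen}, convergence is proved asymptotically and iteration counts are reported from experiments.

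The other response is to avoid iteration. Welikala, Lin and Antsaklis \cite{Source} analyze and redesign a spreading network in one upward pass from nodes to groups to the network. To make a local choice more likely to be useful, they add to each local problem a necessary condition for the feasibility of the next level. The same strategy is used for general networked systems in \cite{WelikalaSong}. These conditions are not sufficient, and it is natural to ask whether better local rules, or richer reports, could make iteration unnecessary.

The two approaches leave three \underline{Q}uestions:
(Q1) Can one pass, or any fixed number of passes, find a certificate whenever one exists?
(Q2) If not, how does the number of passes depend on the size and the robustness of the network?
(Q3) Can passes be saved by reporting something other than a supply rate, such as a reduced model or a dynamic multiplier?

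Existing limitation results do not settle Q1--Q3. Peng and Liu \cite{PengLiu} identify the best stability margin that can be inferred from a given report, using systems that the report cannot distinguish, and study how to enrich the report from a prescribed menu. We allow arbitrary and adaptive reports, and count rounds. In distributed convex optimization, the multi-round lower bounds of \cite{Arjevani} restrict the form of the algorithm. Unrestricted tradeoffs between rounds and communication are known for convex set disjointness and linear programming \cite{Kane,AKZ}, but they concern exact problems in fixed dimension and are not expressed through a gain or a margin. The role of interaction has also been studied for markets \cite{DNO}, and we borrow that point of view.

The contributions of this paper are the following.
\begin{enumerate}
\item We give a protocol for arbitrary nonlinear subsystems. If the interconnection matrix has norm at most one and quadratic supply rates can certify a gain $\gamma\geq1$, it certifies $(1+\delta)\gamma$ in $O(\delta^{-2}\gamma^2\log n)$ rounds, where $n$ is the total number of inputs and outputs (Th.~\ref{Th:Upper}).
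\item We prove that every protocol with $B$-bit messages needs $\Omega(\gamma^2\log n)$ rounds when $n$ is large, $\gamma\geq36$ and $\gamma^6\ln B\leq n^{0.9}$. This holds for two SIS groups with state-dependent recovery rates, even if the only goal is to exclude an endemic equilibrium (Th.~\ref{Th:Lower}). It carries over to topology redesign (Co.~\ref{Co:Design}).
\item In the same range, we prove that linear time-invariant (LTI) subsystems of unrestricted order need $\Omega(\gamma\log n)$ rounds (Th.~\ref{Th:LTI}).
\end{enumerate}
The first two results match for fixed $\delta$ (Th.~\ref{Th:Main}). For nonlinear networks in the stated range, they answer Q2 up to a constant factor and show that the worst-case answers to Q1 and Q3 are negative. In particular, the quadratic dependence on $\gamma$ cannot be accelerated.

The protocol is an instance of matrix multiplicative weights \cite{Tsuda,AroraKale}. A smoothing step (Lm.~\ref{Lm:Smoothing}) removes the need for a bound on the unknown certificate and yields the exponent $2$. The lower bound reduces from pointer chasing \cite{NW,Yehudayoff}. Its new ingredient is a family of infection patterns that fits a chain of order $\gamma^2\log n$ pointers into a network of certified gain $\gamma$ (Lm.~\ref{Lm:Patterns} and Prop.~\ref{Pr:SIS}).

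Section~\ref{Sec:Prelim} collects the required background, and Section~\ref{Sec:Problem} states the problem. The protocol is developed in Section~\ref{Sec:Upper} and the lower bounds in Section~\ref{Sec:Lower}. Section~\ref{Sec:Conclusion} concludes.

\section{Preliminaries}\label{Sec:Prelim}

\subsection{Notations}
Let $\N_N\triangleq\{1,\ldots,N\}$. The symbol $|\cdot|$ stands for the Euclidean norm of a vector, the spectral norm of a matrix, or the size of a set. Inequalities between symmetric matrices are in the semidefinite order. We write $\ip{A}{A'}\triangleq\tr(AA')$ and $|x|_W^2\triangleq x^\T Wx$. Scalar functions act on symmetric matrices through their eigenvalues. The indicator vector of a set $S$ is $\mathbf{1}_S$, and $a_{\leq k}$ is the prefix of length $k$ of a string $a$.

\subsection{Dissipativity}
Consider subsystems $\Sigma_i$, $i\in\N_N$, given by
\begin{equation}\label{Eq:Sub}
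\dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i,u_i).
\end{equation}
The states and inputs may be restricted to admissible sets that contain the origin. Let $\zeta_i\triangleq(u_i,y_i)\in\R^{n_i}$. We call the components of $\zeta_i$ \emph{ports}, and set $n\triangleq\sum_in_i\geq2$.

\begin{definition}
A symmetric matrix $X_i$ is \emph{valid} for $\Sigma_i$ if there is a continuously differentiable $V_i\geq0$ with $V_i(\0)=0$ such that $\nabla V_i(x_i)f_i(x_i,u_i)\leq\zeta_i^\T X_i\zeta_i$ for all admissible $(x_i,u_i)$. The set of valid matrices is $\V_i$, and $\V$ is the set of matrices $\diag(X_1,\ldots,X_N)$ with all $X_i\in\V_i$.
\end{definition}

Each $\V_i$ is a convex cone that contains $\0$. It is also \emph{upward closed}: if $X_i\in\V_i$ and $X_i'\geq X_i$, then $X_i'\in\V_i$.

\subsection{Compositional Certificates}
As in \cite{Source}, the network $\Sigma$ is formed by
\begin{equation}\label{Eq:Net}
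u=My+w,
\end{equation}
with disturbance $w$ and performance output $y$. It is called L2G($\gamma$) if it has a nonnegative storage function, vanishing at the origin, for the supply rate $\gamma^2|w|^2-|y|^2$. With $\zeta\triangleq(\zeta_1,\ldots,\zeta_N)$, define symmetric matrices $H$ and $Y$ by
$$
\zeta^\T H\zeta=|u-My|^2,\qquad \zeta^\T Y\zeta=|y|^2.
$$

\begin{definition}
A \emph{$\gamma$-certificate} is a matrix $X\in\V$ with
\begin{equation}\label{Eq:Cert}
X\leq\gamma^2H-Y.
\end{equation}
If one exists, $\Sigma$ is \emph{$\gamma$-certifiable}.
\end{definition}

Condition \eqref{Eq:Cert} is the usual network-level LMI \cite{Arcak,Meissen}, with the scalar multipliers absorbed into the cones $\V_i$. Adding the local dissipation inequalities shows that a $\gamma$-certifiable network is L2G($\gamma$).

\begin{assumption}\label{As:Norm}
$|M|\leq1$ and $\gamma\geq1$.
\end{assumption}

\begin{remark}
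As.~\ref{As:Norm} only fixes the units. Dividing $u$ and $w$ by $\max\{|M|,1/\gamma\}$ enforces it and replaces $\gamma$ by the dimensionless number $\max\{|M|\gamma,1\}$.
\end{remark}

\subsection{Standard Results}
We use the following four facts.

(F1) \emph{Golden--Thompson inequality} \cite{Bhatia}. For symmetric $A,A'$, we have $\tr e^{A+A'}\leq\tr(e^Ae^{A'})$.

(F2) \emph{Chernoff bounds} \cite{MU}. Let $\xi$ be binomial. If $\mu\geq\E\xi$, then $\Pr(\xi\geq1.1\mu)\leq e^{-\mu/300}$. If $0\leq\mu\leq\E\xi$, then $\Pr(\xi\leq0.9\mu)\leq e^{-\mu/300}$.

(F3) \emph{Information bound} \cite{CT}. Let $\xi_1,\ldots,\xi_q$ be independent and uniform on a finite set, and let $G$ be a discrete random variable. Let $d(G,s)$ be the total variation distance of the law of $\xi_s$ given $G$ from the uniform law. Then
$$
\frac1q\sum_{s}\E\,d(G,s)\leq\sqrt{I(\xi_1,\ldots,\xi_q;G)/(2q)},
$$
where $I$ is mutual information in nats. This combines the inequalities of Pinsker and Jensen with the superadditivity of mutual information over independent variables.

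(F4) \emph{Bounded real lemma} \cite{Boyd}. An internally stable LTI system with $H_\infty$ norm less than $g$ has a positive definite quadratic storage function for the supply rate $g^2|u|^2-|y|^2$. The same holds with weighted Euclidean norms on $u$ and $y$.

\section{Problem Formulation}\label{Sec:Problem}

\subsection{Spreading Network Model}
Our main lower bound uses groups of $m$ SIS nodes,
\begin{equation}\label{Eq:SIS}
\dot x_{i,\ell}=-\rho_i(x_i)\,x_{i,\ell}+(1-x_{i,\ell})u_{i,\ell},\quad\ell\in\N_m,
\end{equation}
with $y_i=x_i\in[0,1]^m$ and $u_i\in\R^m_{\geq0}$. The recovery rate $\rho_i$ is a smooth function with values in $[0.99,2]$. These are the node dynamics of \cite{Source}, where the recovery rate varies within an interval. The difference is that here the variation follows a state-dependent law known to the group. For instance, certain patterns of infection may overload its health services. An \emph{endemic equilibrium} is an equilibrium $x\neq\0$ of the network with $w=\0$. A network that has one is not L2G($\gamma$) for any $\gamma$.

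\subsection{Hierarchical Protocols}
The port dimensions, $M$ and $\gamma$ are known to all subsystems and to a coordinator at the network level. The model \eqref{Eq:Sub} is known only to $\Sigma_i$.

\begin{definition}\label{Def:Protocol}
In each round of an \emph{$(r,B)$-protocol}, the coordinator sends arbitrary messages to the subsystems, and then each subsystem returns a string of $B$ bits. After $r$ rounds the coordinator produces an output. Each message, and the output, may be any function of what its sender knows, including a shared source of randomness.
\end{definition}

Once their numbers are written with finite precision, the one-pass method of \cite{Source} has $r=1$, and each ADMM iteration of \cite{Meissen} is one round. In a deeper hierarchy, a round is one sweep from the top level down and back. Def.~\ref{Def:Protocol} places no limit on computation and does not require the messages to describe supply rates.

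\subsection{Certification Problem}

\begin{problem}\label{Prob}
Accept $\Sigma$ with probability at least $2/3$ if it is $\gamma$-certifiable, and reject it with probability at least $2/3$ if it is not L2G($2\gamma$).
\end{problem}

Let $r^*(n,\gamma,B)$ be the least $r$ such that, for all port dimensions with total at most $n$ and all $M$ with $|M|\leq1$, some $(r,B)$-protocol solves Prob.~\ref{Prob} for all subsystem models. Our goal is to determine $r^*$.

\section{Dissipativity-Based Solution}\label{Sec:Upper}

\subsection{Smoothing a Certificate}
We first treat a general network-level LMI $X\leq R$, which can express any quadratic supply rate in $(w,y)$. As $\V$ is a cone, we may scale $R$ to have small norm. A solution may still have very large negative eigenvalues. The next lemma removes them by Moreau--Yosida regularization, which preserves both validity and block structure.

\begin{lemma}\label{Lm:Smoothing}
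Let $|R|\leq1/24$, and let $X^*\in\V$ satisfy $X^*\leq R$. Then there is $X^\circ\in\V$ with $|X^\circ|\leq1/4$ and
$$
X^\circ+2(X^\circ)^2\leq R+12R^2.
$$
\end{lemma}
\begin{proof}
For $c>0$ and $s<1/c$, let
$$
\psi_c(s)\triangleq\frac{s}{1-cs}=s+\frac{cs^2}{1-cs}=\frac{(1-cs)^{-1}-1}{c}.
$$
The eigenvalues of $X^*$ are at most $1/24$. Hence $X^\circ\triangleq\psi_4(X^*)$ is defined and has eigenvalues in $(-1/4,1/20]$. It is block diagonal and $X^\circ\geq X^*$, so $X^\circ\in\V$.

On $(-1/4,1/20]$ we have $s+2s^2\leq\psi_4(s)$. Since $\psi_4\circ\psi_4=\psi_8$, this gives $X^\circ+2(X^\circ)^2\leq\psi_8(X^*)$. Inverting $\I-8X^*\geq\I-8R>0$ gives $\psi_8(X^*)\leq\psi_8(R)$. Finally, $\psi_8(s)\leq s+12s^2$ for $s\leq1/24$.
\end{proof}

\subsection{The Protocol}
Fix a tolerance $\tau\in(0,1]$. On receiving a matrix $Z_i>0$, the subsystem $\Sigma_i$ considers the convex problem
\begin{equation}\label{Eq:Local}
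\begin{aligned}
J_i(Z_i)\triangleq\inf_{X_i}\ &\ip{Z_i}{X_i+2X_i^2}\\
\mbox{Sub. to: }&X_i\in\V_i,\ |X_i|\leq1/4.
\end{aligned}
\end{equation}
A \emph{reply} to $Z_i$ is any $X_i\in\V_i$ with $|X_i|\leq1/2$ and
\begin{equation}\label{Eq:Reply}
\ip{Z_i}{X_i+2X_i^2}\leq J_i(Z_i)+\tau\tr Z_i.
\end{equation}

\begin{lemma}\label{Lm:Bits}
There is always a reply whose entries are integer multiples of $\tau/(8n)$. It can be sent in $O(n_i^2\log(n/\tau))$ bits.
\end{lemma}
\begin{proof}
Take $X'$ feasible for \eqref{Eq:Local} with cost within $\frac\tau2\tr Z_i$ of the infimum. Round its entries to the nearest multiple of $\tau/(8n)$, which changes it by at most $\tau/16$ in norm, and add $\frac\tau8\I$. The result $X_i$ satisfies $0\leq X_i-X'\leq\frac{3\tau}{16}\I$. Thus $X_i\in\V_i$ and $|X_i|\leq1/2$. The cost grows by at most $\frac{3\tau}{16}(1+2|X_i|+2|X'|)\tr Z_i\leq\frac\tau2\tr Z_i$.
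\end{proof}

\begin{algorithm}[!h]
\caption{Iterative Selection of Supply Rates}\label{Alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $R$ with $|R|\leq1/24$, and $\tau\in(0,1]$.
\State $\hat R\gets R+20R^2$,\ \ $\Psi_0\gets\0$,\ \ $r\gets\lceil\tau^{-1}\ln n\rceil$.
\For{$t=1,\ldots,r$}
\State $Z_t\gets e^{\Psi_{t-1}}/\tr e^{\Psi_{t-1}}$.
\State Send the $i$th diagonal block of $Z_t$ to each $\Sigma_i$.
\State Collect the replies in a block diagonal matrix $X_t$.
\State $\Psi_t\gets\Psi_{t-1}+X_t-\hat R$.
\EndFor
\State \textbf{Output:} $\bar X\gets\frac1r\sum_{t}X_t$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{Pr:General}
The output of Alg.~\ref{Alg} lies in $\V$. If some $X^*\in\V$ satisfies $X^*\leq R$, then
$$
\bar X\leq R+20R^2+2\tau\I.
$$
\end{proposition}
\begin{proof}
The first claim follows from convexity. For the second, $\hat R^2=R^2(\I+20R)^2\leq4R^2$, so $\hat R-2\hat R^2\geq R+12R^2$ and $|\hat R|\leq1/12$. Put $\Lambda_t\triangleq X_t-\hat R$. Then $|\Lambda_t|\leq1$ and $\Lambda_t^2\leq2X_t^2+2\hat R^2$, which gives
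$$
e^{\Lambda_t}\leq\I+\Lambda_t+\Lambda_t^2\leq\I+X_t+2X_t^2-(R+12R^2).
$$
The blocks of the matrix $X^\circ$ of Lm.~\ref{Lm:Smoothing} are feasible for \eqref{Eq:Local}. Summing \eqref{Eq:Reply} over $i$ and using $\tr Z_t=1$, we get
\begin{align*}
\ip{Z_t}{X_t+2X_t^2}&\leq\ip{Z_t}{X^\circ+2(X^\circ)^2}+\tau\\
&\leq\ip{Z_t}{R+12R^2}+\tau.
\end{align*}
Hence $\ip{Z_t}{e^{\Lambda_t}}\leq1+\tau$, and (F1) yields $\tr e^{\Psi_t}\leq(1+\tau)\tr e^{\Psi_{t-1}}$. Therefore $\tr e^{\Psi_r}\leq ne^{r\tau}$. It follows that $r(\bar X-\hat R)=\Psi_r\leq(\ln n+r\tau)\I\leq2r\tau\I$.
\end{proof}

\begin{theorem}\label{Th:Upper}
Let As.~\ref{As:Norm} hold and let $\delta\in(0,1]$. There is a deterministic protocol with
$$
r=\lceil(110\gamma/\delta)^2\ln n\rceil
$$
rounds that either rejects or returns a $(1+\delta)\gamma$-certificate, and that never rejects a $\gamma$-certifiable network. In each round, $\Sigma_i$ sends one valid supply matrix of $O(n_i^2\log(n\gamma/\delta))$ bits.
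\end{theorem}
\begin{proof}
Set $\theta\triangleq\delta/220$, $\tau\triangleq4\theta^2/\gamma^2$ and $R\triangleq\theta(H-\gamma^{-2}Y)$. By As.~\ref{As:Norm}, $0\leq H\leq2\I$, so $|R|\leq2\theta<1/24$. Run Alg.~\ref{Alg} with the replies of Lm.~\ref{Lm:Bits}, and reject unless
\begin{equation}\label{Eq:Test}
\bar X\leq\theta\big[(1+\tfrac\delta2)H-(1-\tfrac\delta2)\gamma^{-2}Y\big].
\end{equation}
We have $1+\frac\delta2\leq(1-\frac\delta2)(1+\delta)^2$. Thus, if \eqref{Eq:Test} holds, a positive multiple of $\bar X$ is a $(1+\delta)\gamma$-certificate.

Suppose that $\Sigma$ is $\gamma$-certifiable. Scaling a certificate by $\theta/\gamma^2$ shows that Prop.~\ref{Pr:General} applies. Let $P\triangleq H+\gamma^{-2}Y$. From $H^2\leq2H$ and $Y^2=Y$,
$$
R^2\leq2\theta^2(H^2+\gamma^{-4}Y)\leq4\theta^2P.
$$
From $|u|^2\leq2|u-My|^2+2|y|^2$, we get $\I\leq2H+3Y\leq3\gamma^2P$. Hence $\bar X\leq R+104\theta^2P\leq R+\frac\delta2\theta P$, which is \eqref{Eq:Test}.
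\end{proof}

\begin{remark}
The proof uses only that each $\V_i$ is an upward closed convex cone. One may therefore replace $\V_i$ by the supply matrices provable with quadratic or sum-of-squares storage functions, or by those that a group can derive from its own nodes. The guarantee is then relative to certificates of that class. If the class is described by LMIs, then \eqref{Eq:Local} is an LMI problem, since $X_i^2$ can be replaced by a variable $U_i$ with $\left[\begin{smallmatrix}U_i&X_i\\X_i&\I\end{smallmatrix}\right]\geq0$. No constant in this paper has been optimized.
\end{remark}

\section{Necessity of Iteration}\label{Sec:Lower}

We start from a task that is known to need many rounds. We then encode its inputs as infection patterns, and turn the patterns into recovery rates. Throughout this section, $K$, $L$ and $B$ are positive integers, and
\begin{equation}\label{Eq:Params}
\begin{gathered}
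D\triangleq KL,\qquad q\triangleq64D^3B,\\
m\geq2\cdot10^6\cdot64^LK^2D\ln q.
\end{gathered}
\end{equation}

\subsection{Pointer Chasing}
Let $\pi_1,\ldots,\pi_D:\N_q\to\N_q$ be maps. Subsystem $\Sigma_1$ knows those with odd index, and $\Sigma_2$ knows those with even index. The \emph{true string} $b\in\N_q^D$ is defined by $b_k\triangleq\pi_k(b_{k-1})$, with $b_0\triangleq1$. The following is a form of the pointer chasing bound of \cite{NW}; see also \cite{Yehudayoff}. We include a proof for the model of Def.~\ref{Def:Protocol}.

\begin{lemma}\label{Lm:Pointer}
An $(r,B)$-protocol that outputs the parity of $b_D$ with probability at least $2/3$ on every input has $r\geq D$.
\end{lemma}
\begin{proof}
Suppose that $r<D$, and add idle rounds so that $r=D-1$. Draw the maps independently and uniformly. By averaging, we may fix the randomness of the protocol and keep a success probability of at least $2/3$. The coordinator's messages are then functions of the earlier subsystem messages, so only the latter matter.

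Let $F_k$ consist of $b_1,\ldots,b_k$ and the messages of the first $k$ rounds. For a fixed value of $F_k$, each message and each equation $b_j=\pi_j(b_{j-1})$ constrains the maps of one subsystem only. Hence the inputs of the two subsystems are independent given $F_k$. Let $\epsilon_k$ be the expected total variation distance of the law of $b_{k+1}$ given $F_k$ from the uniform law. Then $\epsilon_0=0$.

Fix $k\leq D-2$. Let $G$ consist of $F_k$ and the message sent in round $k+1$ by the owner of $\pi_{k+2}$. The inputs are still independent given $G$, and $b_{k+1}$ has the same law given $G$ as given $F_k$. Passing from $G$ to $F_{k+1}$ reveals only functions of the input of the owner of $\pi_{k+1}$. Thus $\pi_{k+2}$ has the same law given $F_{k+1}$ as given $G$. Define $d(G,s)\in[0,1]$ as in (F3), with $\xi_s=\pi_{k+2}(s)$. We obtain
$$
\epsilon_{k+1}=\E\,d(G,b_{k+1})\leq\epsilon_k+\frac1q\sum_s\E\,d(G,s).
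$$
The map $\pi_{k+2}$ is independent of $b_1,\ldots,b_k$, and the rest of $G$ has at most $2DB$ bits. So $I(\pi_{k+2};G)\leq2DB$, and (F3) gives $\epsilon_{k+1}\leq\epsilon_k+\sqrt{DB/q}$. Consequently $\epsilon_{D-1}\leq1/8$.

The output is a function of $F_{D-1}$ and $q$ is even. The success probability is therefore at most $1/2+1/8<2/3$, a contradiction.
\end{proof}

With $a_0\triangleq1$, each subsystem can list the strings $a\in\N_q^D$ that agree with its own maps:
\begin{align*}
\A_1&\triangleq\{a:a_k=\pi_k(a_{k-1})\ \forall\,\mbox{odd }k,\ \ a_D\mbox{ is even}\},\\
\A_2&\triangleq\{a:a_k=\pi_k(a_{k-1})\ \forall\,\mbox{even }k\}.
\end{align*}
If $b_D$ is even, then $b\in\A_1\cap\A_2$. If $b_D$ is odd, then every $a\in\A_1$ differs from $b$ and first does so at an even index, while every $a\in\A_2$ equals $b$ or first differs from it at an odd index.

\subsection{Infection Patterns}
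We next assign to each string $a$ a set $S(a)$ of nodes. A test set $T(b)$ will detect the parity of the first index at which $a$ differs from $b$. The construction hashes prefixes, an idea familiar from randomized protocols for comparing integers \cite{Nisan}.

\begin{lemma}\label{Lm:Patterns}
Under \eqref{Eq:Params}, there are sets $S(a),T(a)\subseteq\N_m$ for $a\in\N_q^D$, with $S(a)\neq\emptyset$, that have the following property. For all $a,b\in\N_q^D$, the number
$$
\omega(a,b)\triangleq K\,\frac{|S(a)\cap T(b)|}{|S(a)|}
$$
is at least $0.8$ if $a\neq b$ and their first difference is at an even index, and is at most $0.04$ otherwise.
\end{lemma}
\begin{proof}
Treat the nodes $\ell\in\N_m$ independently, as follows. Draw $j\in\N_K$ uniformly and put $e\triangleq(j-1)L$. For every string $v$ of length between $e$ and $e+L$, draw an independent bit $\sigma(v)$. This bit equals $1$ with probability $1/(64K)$ if $v$ has length $e$, and with probability $1/64$ otherwise. For $a\in\N_q^D$, consider the sequence
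$$
\sigma(a_{\leq k}),\qquad k=e,\ldots,e+L.
$$
Put $\ell$ in $S(a)$ if all its terms equal $1$. Put $\ell$ in $T(a)$ if it has a zero, and its first zero is at an even index $k>e$.

For each value of $j$, the event $\ell\in S(a)$ has probability $p\triangleq64^{-L-1}/K$. Condition on this event. Then $j$ is still uniform, and the bits of strings that are not prefixes of $a$ keep their laws. If $a=b$, then $\ell\notin T(b)$. Otherwise, let $k_0$ be the index of the first difference, and let $j_0\triangleq\lceil k_0/L\rceil$. There are three cases.
\begin{itemize}
\item If $j<j_0$, the sequences of $a$ and $b$ coincide, so $\ell\notin T(b)$.
\item If $j=j_0$, the first zero in the sequence of $b$ is at $k_0>e$ with probability $63/64$.
\item If $j>j_0$, then $b_{\leq e}\neq a_{\leq e}$. The event $\ell\in T(b)$ requires $\sigma(b_{\leq e})=1$, which has probability $1/(64K)$.
\end{itemize}
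Thus the conditional probability of $\ell\in T(b)$ is at least $63/(64K)$ if $k_0$ is even, and at most $1/(32K)$ if $k_0$ is odd.

Apply both bounds of (F2) to each $|S(a)|$ with $\mu=mp$. Apply the relevant bound to each $|S(a)\cap T(b)|$, with $\mu=63mp/(64K)$ or $\mu=mp/(32K)$. There are at most $q^{3D}$ bad events. By \eqref{Eq:Params}, each has probability at most $e^{-mp/(9600K)}<q^{-3D}$. Some outcome therefore avoids all of them. It has the required property, because $\frac{0.9}{1.1}\cdot\frac{63}{64}>0.8$ and $\frac{1.1}{0.9}\cdot\frac1{32}<0.04$.
\end{proof}

We fix these sets once, independently of the maps $\pi_k$. Let $\Pi_b$ be the coordinate projection onto $T(b)$. If the true string $b$ has $b_D$ odd, then
\begin{equation}\label{Eq:Sep}
\omega(a,b)\geq0.8\ \ \forall a\in\A_1,\quad\omega(a,b)\leq0.04\ \ \forall a\in\A_2.
\end{equation}

\subsection{A Hard Spreading Network}
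Let $\bar x(a)\triangleq0.01\cdot\mathbf{1}_{S(a)}$. The function $x\mapsto K|\Pi_bx|^2/|x|^2$ is continuous away from the origin and equals $\omega(a,b)$ at $\bar x(a)$. As there are finitely many strings, there is $\eta\in(0,0.01)$ such that, for all $a,b\in\N_q^D$,
\begin{equation}\label{Eq:Near}
|x-\bar x(a)|<\eta\implies\Big|\frac{K|\Pi_bx|^2}{|x|^2}-\omega(a,b)\Big|\leq0.01.
\end{equation}
Let $\chi:\R^m\to[0,1]$ be smooth, with $\chi(\0)=1$ and $\chi(x)=0$ for $|x|\geq\eta$. Consider two groups \eqref{Eq:SIS} with
\begin{equation}\label{Eq:Rates}
\rho_i(x)\triangleq0.99+1.01\prod_{a\in\A_i}\big(1-\chi(x-\bar x(a))\big),
\end{equation}
interconnected by
\begin{equation}\label{Eq:Swap}
u_1=y_2+w_1,\qquad u_2=y_1+w_2.
\end{equation}
This network has $4m$ ports and $|M|=1$. The model of $\Sigma_i$ depends only on the maps known to $\Sigma_i$.

\begin{proposition}\label{Pr:SIS}
If $b_D$ is even, the network \eqref{Eq:SIS}, \eqref{Eq:Rates}, \eqref{Eq:Swap} has an endemic equilibrium. If $b_D$ is odd, it is $25\sqrt{K+1}$-certifiable with diagonal quadratic storage functions, and its infection-free state is globally exponentially stable.
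\end{proposition}
\begin{proof}
If $b_D$ is even, then $\rho_1(\bar x(b))=\rho_2(\bar x(b))=0.99$. Substitution shows that $x_1=x_2=\bar x(b)$ is an equilibrium.

Let $b_D$ be odd. Define $W\triangleq\I+K\Pi_b$, $V_i\triangleq\frac12|x_i|_W^2$, and
$$
\alpha_i\triangleq|x_i|^2,\qquad\beta_i\triangleq K|\Pi_bx_i|^2.
$$
Since $W$ is diagonal and $u_i$ is nonnegative,
\begin{equation}\label{Eq:Vdot}
\dot V_i\leq x_i^\T Wu_i-\rho_i(x_i)(\alpha_i+\beta_i).
\end{equation}
We claim that
\begin{equation}\label{Eq:Sector}
\begin{aligned}
(\rho_1(x_1)-0.99)(\alpha_1+\beta_1)&\geq\tfrac14(0.75\alpha_1-\beta_1),\\
(\rho_2(x_2)-0.99)(\alpha_2+\beta_2)&\geq\beta_2-0.05\alpha_2.
\end{aligned}
\end{equation}
If $\rho_i(x_i)=2$, the corresponding inequality is immediate. Otherwise, $x_i$ is within $\eta$ of $\bar x(a)$ for some $a\in\A_i$. By \eqref{Eq:Sep} and \eqref{Eq:Near}, this implies $\beta_1\geq0.79\alpha_1$ for $i=1$, and $\beta_2\leq0.05\alpha_2$ for $i=2$. The right side is then nonpositive, which proves the claim.

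By \eqref{Eq:Vdot} and \eqref{Eq:Sector}, the following quadratic supply rates are valid:
\begin{align*}
s_1&\triangleq x_1^\T Wu_1-1.1875\,\alpha_1-0.74\,\beta_1,\\
s_2&\triangleq x_2^\T Wu_2-0.94\,\alpha_2-1.99\,\beta_2.
\end{align*}
With $x\triangleq(x_1,x_2)$, substituting \eqref{Eq:Swap} gives
$$
s_1+s_2=\sum_ix_i^\T Ww_i-x^\T(A\otimes\I+A'\otimes K\Pi_b)x,
$$
where
$$
A\triangleq\bm{1.1875&-1\\-1&0.94},\qquad A'\triangleq\bm{0.74&-1\\-1&1.99}.
$$
Both matrices are at least $0.04\I$, as $1.1475\cdot0.9>1$ and $0.7\cdot1.95>1$. Hence, for all real vectors $x$ and $w$,
\begin{align*}
s_1+s_2&\leq\sum_i\big(x_i^\T Ww_i-0.04|x_i|_W^2\big)\\
&\leq\sum_i\big(12.5|w_i|_W^2-0.02|x_i|_W^2\big).
\end{align*}
From $\I\leq W\leq(K+1)\I$ we conclude that
$$
50(s_1+s_2)\leq625(K+1)|w|^2-|y|^2,
$$
which is \eqref{Eq:Cert}. For $w=\0$, we also have $\dot V_1+\dot V_2\leq-0.08(V_1+V_2)$, and exponential stability follows.
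\end{proof}

\begin{remark}
The construction explains both factors in the bound. The $D$ pointers form $K$ segments, each of which uses a fraction $1/K$ of the energy of an infection pattern. Gains compare amplitudes, so this costs a gain of only order $\sqrt K$. Within a segment, each pointer thins the pattern by a constant factor, which leaves room for order $\log m$ pointers.
\end{remark}

\begin{theorem}\label{Th:Lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Suppose that
\begin{equation}\label{Eq:Range}
n\geq n_0,\quad\gamma\geq36,\quad B\geq2,\quad\gamma^6\ln B\leq n^{0.9}.
\end{equation}
Consider networks of two SIS groups \eqref{Eq:SIS}, each with $\lfloor n/4\rfloor$ nodes, interconnected by \eqref{Eq:Swap}. Let an $(r,B)$-protocol accept every such network that is $\gamma$-certifiable and reject every such network that has an endemic equilibrium, in each case with probability at least $2/3$. Then $r\geq c\gamma^2\ln n$.
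\end{theorem}
\begin{proof}
Take $m\triangleq\lfloor n/4\rfloor$, $K\triangleq\lfloor\gamma^2/1250\rfloor$ and $L\triangleq\lfloor\frac1{20}\log_{64}n\rfloor$. Then $K\geq1$, $K\geq\gamma^2/2500$ and $625(K+1)\leq\gamma^2$. For large $n$ we have $1\leq D\leq n$, so $\ln q=O(\ln n\ln B)$. The lower limit on $m$ in \eqref{Eq:Params} is thus
$$
O(n^{0.05}\gamma^6\ln B\ln^2n)=O(n^{0.95}\ln^2n).
$$
Hence \eqref{Eq:Params} holds once $n_0$ is large enough.

Given their maps $\pi_k$, the two subsystems form the models \eqref{Eq:Rates} without communication and run the protocol. By Prop.~\ref{Pr:SIS}, its decision gives the parity of $b_D$ with probability at least $2/3$. Lm.~\ref{Lm:Pointer} yields $r\geq KL\geq c\gamma^2\ln n$.
\end{proof}

The aim in \cite{Source} is to stabilize a spreading network by a small change to a nominal interconnection matrix $\bar M$. The lower bound applies to this task as well.

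\begin{corollary}\label{Co:Design}
In the setting of Th.~\ref{Th:Lower}, let $\bar M$ be given by \eqref{Eq:Swap} and fix any $\lambda\geq1$. Suppose that, on every such pair of groups and with probability at least $2/3$, an $(r,B)$-protocol outputs an entrywise nonnegative $\tilde M$ such that: (i) the network with matrix $\tilde M$ has no endemic equilibrium, and (ii) $|\tilde M-\bar M|\leq\lambda|M'-\bar M|$ for every entrywise nonnegative $M'$ that makes the network $\gamma$-certifiable. Then $r\geq c\gamma^2\ln n$.
\end{corollary}
\begin{proof}
Accept if and only if $\tilde M=\bar M$. By (ii), a $\gamma$-certifiable nominal network is accepted. By (i), a nominal network with an endemic equilibrium is rejected. Now apply Th.~\ref{Th:Lower}.
\end{proof}

\begin{remark}
A lower bound of this kind requires models that do not fit in one message. A group whose recovery rates are constant, or are known only to lie in intervals as in \cite{Source}, is described by $O(m^2)$ numbers and can simply send them. Th.~\ref{Th:Lower} makes no claim about that subclass. Given the fixed sets of Lm.~\ref{Lm:Patterns}, each of our groups is specified by $O(D^4B\log(DB))$ bits.
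\end{remark}

\subsection{Linear Subsystems}
Iteration is also needed in the absence of nonlinearity. To show this, we store each pattern at its own frequency.

\begin{theorem}\label{Th:LTI}
There are absolute constants $c>0$ and $n_0$ such that the following holds under \eqref{Eq:Range}. Consider networks with at most $n$ ports that consist of two internally stable, strictly proper LTI subsystems of arbitrary order, interconnected by \eqref{Eq:Swap}. Let an $(r,B)$-protocol accept every such network that is $\gamma$-certifiable and reject every such network that has infinite $L_2$ gain, in each case with probability at least $2/3$. Then $r\geq c\gamma\ln n$.
\end{theorem}
\begin{proof}
Take $K\triangleq\lfloor\gamma/29\rfloor\geq1$, and $m$, $L$ as in the proof of Th.~\ref{Th:Lower}. The same estimate gives \eqref{Eq:Params}. Assign distinct positive integers $\nu_a$ to the strings $a\in\N_q^D$, and for $\varepsilon>0$ let
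$$
v_a\triangleq\frac{\mathbf{1}_{S(a)}}{\sqrt{|S(a)|}},\qquad\phi_a(s)\triangleq\frac{\varepsilon s}{s^2+\varepsilon s+\nu_a^2}.
$$
With $\kappa\triangleq1+0.05/K$, let the subsystems be minimal realizations of
$$
G_1\triangleq\kappa\sum_{a\in\A_1}\phi_av_a^\T,\qquad G_2\triangleq\sum_{a\in\A_2}\phi_av_a.
$$
The network has $2m+2\leq n$ ports. There are finitely many choices of the maps $\pi_k$, so one sufficiently small $\varepsilon$ will serve for all of them.

Let $b_D$ be even, and put $s=\mathrm{j}\nu_b+\varepsilon z/2$. As $\varepsilon\to0$, we have $\phi_b(s)\to1/(1+z)$ and $\phi_a(s)\to0$ for $a\neq b$, locally uniformly in $\operatorname{Re}z>0$. Hence $1-G_1G_2$ tends to $1-\kappa/(1+z)^2$, which vanishes at $z=\sqrt\kappa-1>0$. By Hurwitz's theorem, $1-G_1G_2$ has a zero with $\operatorname{Re}s>0$ for small $\varepsilon$. This is a pole of the transfer function $G_1G_2/(1-G_1G_2)$ from $w_2$ to $y_1$, so the gain is infinite.

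Let $b_D$ be odd, and put $W\triangleq\I+\Pi_b$. By \eqref{Eq:Sep}, $|v_a|_{W^{-1}}\leq1-0.2/K$ on $\A_1$ and $|v_a|_W\leq1+0.02/K$ on $\A_2$. For $\nu\geq0$ we have $|\phi_a(\mathrm{j}\nu)|\leq\min\{1,\varepsilon/|\nu-\nu_a|\}$, so $\sum_a|\phi_a(\mathrm{j}\nu)|\leq1+2\varepsilon q^D$. For small $\varepsilon$, (F4) therefore shows that
$$
s_1\triangleq g_1^2|u_1|_W^2-y_1^2,\qquad s_2\triangleq g_2^2u_2^2-|y_2|_W^2
$$
are valid, where $g_1\triangleq1-0.15/K$ and $g_2\triangleq1+0.05/K$. Let $g\triangleq\sqrt{g_1g_2}\leq1-0.05/K$ and $p\triangleq g_2/g_1\in[1,2]$. The norm given by $|u|_*^2\triangleq|u_1|_W^2+pu_2^2$ satisfies $|u|^2\leq|u|_*^2\leq2|u|^2$. By convexity, $|My+w|_*^2\leq|My|_*^2/g+|w|_*^2/(1-g)$. Hence
\begin{align*}
ps_1+s_2&=g^2|My+w|_*^2-|My|_*^2\\
&\leq\frac{2|w|^2}{1-g}-(1-g)|y|^2.
\end{align*}
This certifies the gain $\sqrt2/(1-g)<29K\leq\gamma$.

The protocol thus determines the parity of $b_D$, and Lm.~\ref{Lm:Pointer} gives $r\geq KL\geq c\gamma\ln n$.
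\end{proof}

\subsection{Overall Result}
We can now combine the two bounds for nonlinear networks.

\begin{theorem}\label{Th:Main}
There are absolute constants $c,C>0$ and $n_0$ such that, whenever $n\geq n_0$, $\gamma\geq36$, $B\geq n^3$ and $\gamma^6\ln B\leq n^{0.9}$,
$$
c\,\gamma^2\ln n\ \leq\ r^*(n,\gamma,B)\ \leq\ C\,\gamma^2\ln n.
$$
The same bounds hold if the factor $2$ in Prob.~\ref{Prob} is replaced by any larger number.
\end{theorem}
\begin{proof}
For the upper bound, use Th.~\ref{Th:Upper} with $\delta=1$ and accept when a certificate is returned. Since $\gamma\leq n$, the messages have $O(n^2\log n)\leq B$ bits. For the lower bound, a network with an endemic equilibrium is not L2G($\gamma'$) for any $\gamma'$. Every protocol for Prob.~\ref{Prob} therefore satisfies the hypothesis of Th.~\ref{Th:Lower}.
\end{proof}

\begin{remark}
For example, Th.~\ref{Th:Main} covers all $36\leq\gamma\leq n^{1/15}$ and $n^3\leq B\leq e^{\sqrt n}$ when $n$ is large. Throughout this range, neither longer reports nor a weaker guarantee can reduce the worst-case number of rounds by more than a constant factor.
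\end{remark}

\section{Conclusion}\label{Sec:Conclusion}
For nonlinear networks with $n$ ports and normalized interconnections, and within the parameter range of Th.~\ref{Th:Main}, matching a certifiable gain $\gamma$ within a factor of two takes $\Theta(\gamma^2\log n)$ rounds between the levels in the worst case. Exchanging one quadratic supply rate per subsystem per round attains this bound. Two SIS groups with state-dependent recovery rates show that no other use of the messages improves its order. The exact exponent of $\gamma$ for LTI subsystems, which lies between one and two, remains open. So do the optimal dependence on the accuracy $\delta$ and the number of rounds when $\gamma$ is large relative to $n$.

\end{document}
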